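# Robust combinatorial optimization with variable budgets: how many deterministic problems are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider min-max combinatorial optimization on $n$ binary variables when the budget of uncertainty is a non-decreasing function $\gamma$ of the cardinality of the solution. Poss showed that $n+1$ deterministic problems suffice when $\gamma$ is affine, and used cardinality-constrained problems otherwise. We treat all budget functions, in the model where the feasible set is accessed only through a solver for arbitrary linear costs. For a fixed $\gamma$, polynomially many deterministic problems suffice if and only if $\gamma$ is concave from some cardinality on. If concavity fails for the last time at $\kappa\ge4$, the number required is $\Theta(n^\kappa)$. Concave functions need at most $(n+1)^2/4+1$ problems, and the usual square-root budget needs $\Omega(n^2)$. For non-negative costs, we give a formula for the threshold of the approximation ratios attainable with polynomially many problems. Finally, the budget derived from the binomial bound of Bertsimas and Sim requires $2^{n-o(n)}$ problems for an exact solution, but admits an approximation scheme for non-negative costs.

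*Keywords:* Combinatorial optimization; Robust optimization; Variable budgeted uncertainty; Oracle complexity; Approximation.

## 1. Introduction

Consider a non-empty set $X\subseteq\{0,1\}^n$ and the deterministic problem

$$CO\quad\equiv\quad\min_{x\in X}c^Tx .$$

Under budgeted uncertainty, cost $c_i$ may rise from $\bar c_i\in\mathbb R$ by at most $\hat c_i\ge0$, and the relative increases sum to at most $\Gamma$. Bertsimas and Sim (2003) reduce the resulting min-max problem to $n+1$ problems $CO$. For integer $\Gamma$, this was lowered to $n-\Gamma+2$ by Álvarez-Miranda et al. (2013) and to $\lceil (n-\Gamma)/2\rceil+1$ by Lee and Kwon (2014).

A constant budget overprotects solutions of small cardinality $\|x\|=\sum_ix_i$. Poss (2013, 2014) therefore lets the budget vary with the solution, which gives

$$CO^\gamma\quad\equiv\quad\min_{x\in X}f(x),\qquad f(x)=\bar c^Tx+\max\Big\{\sum_i\delta_i\hat c_ix_i:\ \delta\in[0,1]^n,\ \sum_i\delta_i\le\gamma(\|x\|)\Big\}.$$

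As in Poss (2014), a *budget function* is non-decreasing and satisfies $0\le\gamma(k)\le k$. The last inequality is no restriction, since capping $\gamma(k)$ at $k$ leaves $f$ unchanged.

Theorem 3 of Poss (2014) solves $CO^\gamma$ through $n+1$ problems $CO$ when the budget is affine in $x$. For other budgets, his Corollary 1 uses $n(n+1)$ problems with an added cardinality constraint. That constraint can make an easy problem $\mathcal{NP}$-hard, as happens for minimum cut (Bentz et al., 2009). His Theorem 5 shows that a step budget can encode the constraint. These results leave open which non-affine budgets reduce to $CO$ itself. The question matters because neither of the two budgets $\alpha$ and $\beta$ that come with probabilistic guarantees is affine.

Later work extends the reduction to knapsack uncertainty (Poss, 2018) and studies the complexity of general decision-dependent uncertainty (Nohadani and Sharma, 2018; Poss et al., 2026). We are not aware of a classification by budget function. The closest lower bound is that of Lee et al. (2009). They show that minimizing a particular nonlinear function over an independence system takes exponentially many linear optimizations.

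We use their model of computation. An algorithm knows $\gamma$, $\bar c$ and $\hat c$. It learns about $X$ only through *calls*, each of which returns a minimizer of $w^Tx$ over $X$ for a chosen $w\in\mathbb R^n$. We write $Q_n(\gamma)$ for the least worst-case number of calls of a deterministic, possibly adaptive, algorithm that solves $CO^\gamma$ for all $X$, $\bar c$ and $\hat c$. After division by 3, all our lower bounds also hold for randomized algorithms that succeed with probability $2/3$.

An integer $1\le k\le n-1$ is a *kink* of $\gamma$ if

$$\gamma(k-1)+\gamma(k+1)>2\gamma(k),$$

and a *breakpoint* if the opposite strict inequality holds. Thus $\gamma$ is concave exactly when it has no kink. We denote the set of kinks by $K$, and put $\kappa=\max_{k\in K}\min(k,n-k)$ when $K\neq\emptyset$.

### 1.1. Contributions and structure of the paper

Section 2 gathers basic properties. Section 3 extends the reduction of Poss (2014) to every budget function, without cardinality constraints, and proves lower bounds. Our main result is Theorem 3:

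$$\max_{k\in K}\binom nk\ \le\ Q_n(\gamma)\ \le\ C\Big(\sum_{k\in K}\binom nk+n^4\Big)$$

for an absolute constant $C$. Table 1 lists the resulting bounds.

Table 1: Number of calls needed to solve $CO^\gamma$ exactly. Here $m'$ counts the breakpoints $k\le n/4$ with $1\le\gamma(k)\le k-7$.

| Budget function | Sufficient | Necessary |
|---|---|---|
| concave, $m$ breakpoints | $\min\{n(m+1),(n+1)^2/4+1\}$ | $\Omega(nm')$ |
| $1\le\kappa\le3$ | $O(n^4)$ | $\binom n\kappa$ |
| $4\le\kappa\le n/3$ | $O\big(\binom n\kappa\big)$ | $\binom n\kappa$ |
| $\kappa>n/3$ | $O\big(\sqrt n\binom n\kappa\big)$ | $\binom n\kappa$ |
| $\alpha$, fixed $0<\epsilon<1/2$ | $O(n^2)$ | $\Omega(n^2)$ |
| $\beta$, fixed $0<\epsilon<1/2$ | $O(2^n)$ | $2^{n-o(n)}$ |

Section 4 determines the approximation threshold of every fixed budget function for non-negative costs. Section 5 applies the results to $\alpha$ and $\beta$, and Section 6 lists what remains open.

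## 2. Main properties

### 2.1. Dual reformulation

We index the variables so that $\hat c_1\ge\dots\ge\hat c_n$. For $\theta\ge0$, let

$$g_\theta(x)=\sum_i\big(\bar c_i+(\hat c_i-\theta)^+\big)x_i,\qquad \Psi_x(\theta)=\theta\gamma(\|x\|)+g_\theta(x).$$

Let $\nu(k)=\max\{1,\lceil\gamma(k)\rceil\}$. The *critical index* of $x\ne0$ is the position of its $\nu(\|x\|)$-th one. The critical index of $x=0$ is 1. The next lemma is the duality argument of Bertsimas and Sim (2003).

**Lemma 1.** *We have $f(x)=\min_{\theta\ge0}\Psi_x(\theta)$. The minimum is attained at $\theta=\hat c_j$, where $j$ is the critical index of $x$.*

*Proof.* The equality is linear programming duality, together with $(\hat c_ix_i-\theta)^+=(\hat c_i-\theta)^+x_i$. The function $\Psi_0$ is zero. For $\|x\|=k\ge1$, the convex function $\Psi_x$ has right derivative at least $\gamma(k)-\nu(k)+1\ge0$ at $\hat c_j$. If $\hat c_j>0$, its left derivative there is at most $\gamma(k)-\nu(k)\le0$. □

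A *face* is a subset of $\{0,1\}^n$ obtained by fixing some variables. Let $F$ be a face, and let $L$ be an affine function with $L(\|x\|)\ge\gamma(\|x\|)$ on $F$. The problem

$$\min_{x\in X\cap F}\ \hat c_jL(\|x\|)+g_{\hat c_j}(x)\tag{1}$$

takes one call. Indeed, large positive and negative costs enforce the fixings, and an answer outside $F$ shows that $X\cap F$ is empty (Lee et al., 2009). We say that (1) *covers* $x$ if $x\in F$, $L(\|x\|)=\gamma(\|x\|)$, and $j$ is the critical index of $x$.

**Lemma 2.** *If a list of problems (1) covers every vector of $\{0,1\}^n$, then the returned solution with the smallest value of $f$ is optimal for $CO^\gamma$.*

*Proof.* Take a problem that covers an optimal $x^*$. By Lemma 1, its objective is at least $f$ on $F$ and equals $f$ at $x^*$. Its solution $x$ therefore satisfies $f(x)\le f(x^*)$. □

### 2.2. Hidden solutions

Our lower bounds follow the adversary argument of Lee et al. (2009). Given $X_0\subseteq\{0,1\}^n$, we say that $w$ *exposes* $y$ if $w^Ty<\min_{x\in X_0}w^Tx$.

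**Lemma 3.** *Let $X_0$ and $Y$ be non-empty sets with $f(x)>f(y)$ for all $x\in X_0$ and $y\in Y$. Suppose that every $w$ exposes at most a fraction $\pi$ of $Y$. Then an algorithm that solves $CO^\gamma$ with probability at least $p$ needs $(2p-1)/\pi$ calls. The same holds for $\rho$-approximation if $f\ge 0$ and $f(x)>\rho f(y)$ for all such $x$ and $y$.*

*Proof.* Fix a solver for $X_0$. A valid solver for $X_0\cup\{y\}$ gives the same answers, except that it returns $y$ when $y$ is exposed. Draw $y$ uniformly from $Y$, and let the algorithm make at most $q$ calls. With probability at least $p-q\pi$, its run on $X_0$ outputs an element of $X_0$ and never exposes $y$. Its run on $X_0\cup\{y\}$ is then identical, and fails. Hence $p-q\pi\le1-p$. □

For non-negative costs we use the following construction. Split the indices into two sets $A$ and $B$, each of size at least $\lfloor n/2\rfloor$. The *type* of a vector is the pair formed by its numbers of ones in $A$ and in $B$.

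**Lemma 4.** *Fix integers $0\le s<b$ and a set $T\subseteq\{s,\dots,b\}^2$. Let $X_0$ consist of all vectors whose type is in $T$. Let $Y$ consist of all vectors of one given type in the convex hull of $T$. Then every $w$ exposes at most a fraction $O(n^{-s-1})$ of $Y$.*

*Proof.* Assume $n\ge 2b$ and sort $A$ by increasing $w_i$. Let $\sigma_A$ be the sum of the first $s$ weights and $\omega_A$ the $b$-th weight. Define $\sigma_B$ and $\omega_B$ in the same way, and put

$$\Lambda(i,j)=\sigma_A+\sigma_B+(i-s)\omega_A+(j-s)\omega_B .$$

The cheapest vector of type $(i,j)\in T$ has weight at most $\Lambda(i,j)$.

Suppose that $y\in Y$ has type $(i_0,j_0)$, and uses at most $s$ of the first $b$ indices of $A$ and at most $s$ of the first $b$ indices of $B$. Since $\Lambda$ is affine,

$$w^Ty\ge\Lambda(i_0,j_0)\ge\min_T\Lambda\ge\min_{x\in X_0}w^Tx,$$

so $y$ is not exposed. The other vectors form a fraction at most $2\binom b{s+1}(b/\lfloor n/2\rfloor)^{s+1}$ of $Y$. □

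### 2.3. Cost reduction

As a side remark, the asymptotically tight bound in Theorem 1 of Poss (2014) has an exact version that does not need his technical condition. Let $z(\cdot)$ denote the optimal cost, and let $CO^\Gamma$ be the problem with constant budget $\Gamma$.

**Proposition 1.** *If $\bar c\ge0$ and $\Gamma=\gamma(n)>0$, then*

$$z(CO^\gamma)\ge z(CO^\Gamma)\min_{1\le k\le n}\frac{\gamma(k)}{\min(k,\Gamma)},$$

*and this factor is best possible for every $n$ and $\gamma$.*

*Proof.* Let $\|x\|=k\ge1$, and let $h(t)$ be the worst-case deviation of $x$ under budget $t$. The function $h$ is concave, vanishes at 0, and is constant for $t\ge k$. Hence $h(\gamma(k))\ge h(\Gamma)\gamma(k)/\min(k,\Gamma)$, which gives the bound. Equality holds when $\bar c=0$, all $\hat c_i=1$, and $X$ is a single vector of the minimizing cardinality. □

## 3. Sequence of deterministic problems

### 3.1. Concave budget functions

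A concave function is the minimum of its affine pieces, so the upper bound in this case is an easy extension of Theorem 3 of Poss (2014).

**Theorem 1.** *If $\gamma$ is concave with $m$ breakpoints, then*

$$Q_n(\gamma)\le\min\{n(m+1),\ (n+1)^2/4+1\}.$$

*Every call uses a cost vector $w\ge\bar c$.*

*Proof.* We apply Lemma 2 with $F=\{0,1\}^n$. The $m+1$ affine pieces of $\gamma$, combined with $j=1,\dots,n$, cover all vectors.

For the second bound, take for each odd $k\le n$ the piece containing $k$ and $k+1$, or the last piece if $k=n$. The slopes of $\gamma$ lie in $[0,1]$, so $\nu(k)\le\nu(k+1)\le\nu(k)+1$. Vectors of cardinality $k$ or $k+1$ therefore have their critical index between $\nu(k)$ and $\nu(k)+n-k$. Summing $n-k+1$ over odd $k$ gives $\lfloor(n+1)^2/4\rfloor$. One more problem covers $x=0$. Finally, $w\ge\bar c$ because the slopes are non-negative. □

In particular, robust minimum cut with $\bar c\ge 0$ is polynomially solvable for every rational concave budget. One might hope to share work between the pieces. The next theorem, proved in Appendix A, shows that each piece can cost $\Omega(n)$ further calls.

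**Theorem 2.** *Let $\gamma$ be concave, with $m'$ breakpoints $k\le n/4$ that satisfy $1\le\gamma(k)\le k-7$. Then*

$$Q_n(\gamma)\ge\lceil m'/3\rceil\,\lfloor(n-24)/112\rfloor,$$

*even on instances with $\bar c\ge0$.*

### 3.2. Arbitrary budget functions

**Theorem 3.** *There is an absolute constant $C$ such that every budget function with $K\ne\emptyset$ satisfies*

$$\max_{k\in K}\binom nk\le Q_n(\gamma)\le C\Big(\sum_{k\in K}\binom nk+n^4\Big).$$

*The upper bound is achieved by an explicit list of problems (1) that does not depend on $X$.*

*Proof.* **Lower bound.** Let $k\in K$ and $\mu=(\gamma(k+1)-\gamma(k-1))/2$. Set $\hat c_i=1$ and $\bar c_i=-\mu$ for all $i$, so that $f(x)=\gamma(\|x\|)-\mu\|x\|$. Let $X_0$ contain all vectors of cardinality $k-1$ or $k+1$, and let $Y$ contain all those of cardinality $k$. On $X_0$,

$$f=\tfrac12\big(\gamma(k-1)+\gamma(k+1)\big)-\mu k>\gamma(k)-\mu k,$$

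and the right-hand side is the value of $f$ on $Y$.

Changing one entry of $y\in Y$ gives a vector of $X_0$. Hence $w$ can expose $y$ only if the support of $y$ is $\{i:w_i<0\}$. Lemma 3 applies with $\pi=1/\binom nk$.

**Upper bound.** The kinks cut $[0,n]$ into intervals on which $\gamma$ is concave. Fix one of them, $[a,b]$. For each integer $k\in[a,b]$, choose an affine $L_k$ with $L_k(k)=\gamma(k)$ and $L_k\ge\gamma$ on the integers of $[a,b]$.

Call a face *admissible* if it fixes at least $a$ ones and at least $n-b$ zeros. Every $L_k$ may be used in (1) on such a face. By Lemma 2, it suffices to list triples $(F,k,j)$, with $F$ admissible, that cover all $x$ with $a\le\|x\|\le b$. We first fix a prefix of $x$ that is at most four ones and four zeros short of being admissible. We then supply the missing entries.

*Step 1: counting prefixes.* Associate with $x$ its shortest prefix $P$ that contains at least $a-4$ ones and at least $n-b-4$ zeros. Let $N_P$ be the number of positions after $P$. We bound the sum of $(N_P+1)^4$ over the prefixes that occur. There are three cases.

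- $P$ ends with its $(a-4)$-th one, so that $a>4$ and $a\in K$. Then $N_P\ge4$, and $(N_P+1)^4\le625\binom{N_P}4$. The ones of $P$, together with any four later positions, form an $a$-element set from which $P$ can be recovered. These prefixes contribute at most $625\binom na$.
- $P$ ends with its $(n-b-4)$-th zero, so that $b<n-4$ and $b\in K$. By symmetry, these prefixes contribute at most $625\binom nb$.
- $P$ is empty and contributes $(n+1)^4$. This requires $a\le4$, so it happens for at most five intervals.

Each kink is an endpoint of two intervals. The sum over all intervals is therefore $O\big(\sum_{k\in K}\binom nk+n^4\big)$.

*Step 2: completing a prefix.* Fix $P$ and write $N=N_P$. It remains to cover the vectors associated with $P$ by $O((N+1)^4)$ triples. If $N\le7$, we use one face for each vector. Otherwise we extend $P$ by the next seven entries, in all $2^7$ ways. Call the extended prefix $P'$ and the remaining positions the *tail*. The seven entries include four zeros or four ones. In both cases we use a block construction that is classical for Turán systems (see Sidorenko, 1995).

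Suppose they include four zeros. Then $P'$ has at least $n-b$ zeros, and fixing four more ones gives an admissible face. Let $s$ be the number of ones of $x$ in the tail. At most $(N+1)^4$ vectors have $s\le4$, and we use one face for each.

For $s\ge5$, let $i$ be the critical index of $x$ if it lies in the tail, and the position of the first one of the tail otherwise. Then $P'$, $s$ and $i$ determine both the cardinality and the critical index. Split the tail into $q=\lfloor s/2\rfloor-1$ blocks, each of at most $2N/q$ positions. Since $s-1>2q$, some block contains three ones of $x$ other than $x_i$. We fix $P'$, $x_i$ and these three ones. This takes at most

$$N\cdot q\,(2N/q)^3=8N^4/q^2$$

triples, and the sum over $s$ is $O(N^4)$.

Suppose now that the seven entries include four ones. Then fixing four more zeros gives an admissible face. Let $s$ be the number of zeros of $x$ in the tail, and treat $s\le4$ as before. For $s\ge5$, split the tail into $q=\lfloor(s-1)/3\rfloor$ blocks, each of at most $2N/q$ positions. Some block contains four zeros of $x$, and we fix them along with $P'$.

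Here $P'$ and $s$ determine the cardinality. The critical index is either determined by $P'$ and $s$, or is the position of the $t$-th one of the tail for a known $t$. It thus takes at most $s+1$ values. This gives at most

$$(s+1)\,q\,(2N/q)^4=16(s+1)N^4/q^3$$

triples, and the sum over $s$ is again $O(N^4)$. □

To obtain the rows of Table 1 that involve $\kappa$, note that $\sum_{k\in K}\binom nk\le2\sum_{k\le\kappa}\binom nk$. The ratio of $\sum_{k\le\kappa}\binom nk$ to $\binom n\kappa$ increases with $\kappa$. It is at most 2 for $\kappa\le n/3$, and it is $O(\sqrt n)$ for $\kappa=\lfloor n/2\rfloor$.

We now fix one function on $\mathbb Z_+$ and let $n$ grow.

**Corollary 1.** *Let $\gamma$ be a budget function on $\mathbb Z_+$. Then $Q_n(\gamma)$ is polynomially bounded if and only if $\gamma$ has finitely many kinks. This equivalence also holds on instances with $\bar c\ge0$. For unrestricted $\bar c$, if the largest kink is $\kappa\ge4$, then $Q_n(\gamma)=\Theta(n^\kappa)$.*

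*Proof.* Only the lower bound for $\bar c\ge0$ does not follow from Theorems 1 and 3. Take a kink $k\ge3$, define $\mu$ as above, and let $s=\lfloor(k-3)/2\rfloor$. Set $\hat c_i=1$ for all $i$, $\bar c_i=\mu$ on $A$, and $\bar c_i=0$ on $B$.

Let $Y$ have type $(s+1,k-s-1)$, which is the midpoint of

$$T=\{(s+2,k-s-3),\ (s,k-s+1)\}\subseteq\{s,\dots,k+1\}^2 .$$

On $X_0$, we have $f=\mu(s+1)+(\gamma(k-1)+\gamma(k+1))/2$. This exceeds the value $\mu(s+1)+\gamma(k)$ of $f$ on $Y$. Lemmas 3 and 4 give $\Omega(n^{s+1})$ calls, and $s$ is unbounded when there are infinitely many kinks. □

## 4. Approximation

In this section $\bar c\ge0$, and $\gamma$ is a fixed budget function on $\mathbb Z_+$ that is not identically zero. For integers $a<k<b$, define

$$\lambda=\frac{b-k}{b-a},\qquad D(a,k,b)=\gamma(k)+\lambda\big(\gamma(b)-\gamma(a)\big).$$

For $r$ with $\gamma(r)>0$, let

$$R_r(\gamma)=\sup_{r\le a<k<b}\max\Big\{1,\frac{\gamma(b)}{D(a,k,b)}\Big\},\qquad R(\gamma)=\lim_{r\to\infty}R_r(\gamma)\in[1,\infty].$$

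The limit exists because $R_r$ is non-increasing in $r$. Our algorithm combines partial enumeration with the better of two Lagrangian solutions, a standard scheme (see Kulik et al., 2015). We show that for $CO^\gamma$ its ratio is optimal in the limit.

**Theorem 4.** *For every $\rho>R(\gamma)$, polynomially many calls give a $\rho$-approximate solution of $CO^\gamma$. More precisely, $O(n^{r+2})$ calls give ratio $R_r(\gamma)$. For $1\le\rho<R(\gamma)$, polynomially many calls do not suffice.*

*Proof.* **Algorithm.** First test every vector with fewer than $r$ ones, using one call each. Then, for each $r$-element set $S$ and each $\theta\in\{\hat c_1,\dots,\hat c_n\}$, compute the lower boundary of the convex hull of

$$\{(\|x\|,g_\theta(x)):\ x\in X,\ x_i=1\text{ for all }i\in S\}.$$

This takes $O(n)$ calls (Eisner and Severance, 1976). Two lexicographic calls find the endpoints. A call normal to the segment between two consecutive known points then either certifies that segment or finds a boundary point with a new cardinality. Output the best solution found, and let $z$ be its robust cost.

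Let $x^*$ be optimal, and assume $k=\|x^*\|\ge r$, since otherwise it has been tested. Consider a set $S$ contained in its support, and the value $\theta$ given by its critical index. If a computed boundary point has cardinality $k$, the corresponding solution is optimal by Lemma 1. Otherwise, two computed solutions $x^1,x^2$ have cardinalities $r\le a<k<b$ and satisfy

$$\lambda g_\theta(x^1)+(1-\lambda)g_\theta(x^2)\le g_\theta(x^*).$$

Lemma 1 and $g_\theta\ge0$ give $g_\theta(x^1)\ge z-\theta\gamma(a)$ and $g_\theta(x^2)\ge(z-\theta\gamma(b))^+$. Writing $D=D(a,k,b)$, we obtain

$$f(x^*)\ge\lambda z+\theta\big(\gamma(k)-\lambda\gamma(a)\big)+(1-\lambda)\big(z-\theta\gamma(b)\big)^+ .$$

As a function of $\theta$, the right-hand side equals $z$ at 0 and $zD/\gamma(b)$ at $z/\gamma(b)$. It is affine between these points and non-decreasing afterwards. Hence $f(x^*)\ge z\min\{1,D/\gamma(b)\}\ge z/R_r(\gamma)$.

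**Lower bound.** Choose $\rho'$ with $\rho<\rho'<R(\gamma)$, and fix any integer $s\ge0$. There are triples $a<k<b$ with $\gamma(b)/D>\rho'$ and $a$ arbitrarily large. Choose one with $a>2s$ and

$$\frac1{\rho'}+\frac{s+1}{a-2s}<\frac1\rho .$$

Let $\tau=(\gamma(b)-\gamma(a))/(a-2s)$. Set $\hat c_i=1$ for all $i$, $\bar c_i=\tau$ on $A$, and $\bar c_i=0$ on $B$. A vector of type $(i,j)$ then costs $\tau i+\gamma(i+j)$. Take

$$T=\{(a-s,s),\ (s,b-s),\ (b-s,s)\}.$$

Every vector of $X_0$ costs at least $\tau s+\gamma(b)\ge\gamma(b)$.

The convex hull of $T$ meets the line $i+j=k$ in the segment $s+\lambda(a-2s)\le i\le k-s$. We may therefore give $Y$ the type $(p,k-p)$ with $p=\lceil s+\lambda(a-2s)\rceil$. For $y\in Y$,

$$f(y)\le D+\tau(s+1)\le\gamma(b)\Big(\frac1{\rho'}+\frac{s+1}{a-2s}\Big)<\frac{\gamma(b)}\rho .$$

Lemmas 3 and 4 give $\Omega(n^{s+1})$ calls, and $s$ was arbitrary. □

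**Corollary 2.** *Every fixed ratio $\rho>1$ is attainable with polynomially many calls if and only if $R(\gamma)=1$. This holds whenever $\gamma(k)/\tilde\gamma(k)\to1$ for a concave non-decreasing function $\tilde\gamma$.*

*Proof.* The first claim is Theorem 4. For the second, let $0<\delta<1/3$ and choose $r$ such that $|\gamma-\tilde\gamma|\le\delta\tilde\gamma$ from $r$ on. Concavity gives $\tilde\gamma(k)+\lambda(\tilde\gamma(b)-\tilde\gamma(a))\ge\tilde\gamma(b)$. Hence $D\ge(1-3\delta)\tilde\gamma(b)$, and $R_r(\gamma)\le(1+\delta)/(1-3\delta)$. □

## 5. Probabilistic budget functions

Fix $0<\epsilon<1/2$. Poss (2014) derives two budget functions from the bounds of Bertsimas and Sim (2004). The first is $\alpha(k)=\min\{k,\sqrt{-2k\ln\epsilon}\}$. It is concave, and every large $k$ is a breakpoint with $1\le\alpha(k)\le k-7$. Theorems 1 and 2 give the following.

**Corollary 3.** $Q_n(\alpha)=\Theta(n^2)$.

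The second function $\beta(k)$ is the smallest $\Gamma\in[0,k]$ such that

$$B(k,\Gamma)=2^{-k}\Big((1-v+\lfloor v\rfloor)\binom k{\lfloor v\rfloor}+\sum_{l>\lfloor v\rfloor}\binom kl\Big)\le\epsilon,\qquad v=\frac{\Gamma+k}2,$$

with $\beta(k)=k$ if there is none. It also grows like $\sqrt k$, but a parity effect destroys its concavity.

**Theorem 5.** *We have $Q_n(\beta)=2^{n-o(n)}$ and $R(\beta)=1$.*

*Proof.* Let $S_k$ be a sum of $k$ independent uniform signs, and let $V$ be uniform on $[-1,1]$ and independent of them. Put $G_k(t)=P(S_k+V>t)$ and $q_k=\min\{t:G_k(t)\le\epsilon\}$. Then $B(k,\Gamma)=G_k(\Gamma-1)$, so $\beta(k)=\min\{k,1+q_k\}$. We use two facts:

- $G_{k+1}(t)=(G_k(t-1)+G_k(t+1))/2$;
- for $i\equiv k\pmod 2$, the function $G_k$ is affine on $[i-1,i+1]$ with slope $-P(S_k=i)/2$.

The density of $S_k+V$ is symmetric and unimodal, so the first fact gives $G_{k+1}\ge G_k$ on $[0,\infty)$. Thus $q_k$ is non-decreasing and $\beta$ is a budget function. By the central limit theorem, $q_k\sim\zeta\sqrt k$, where $\zeta>0$ is the standard normal $(1-\epsilon)$-quantile. Corollary 2 gives $R(\beta)=1$.

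Let $j$ be a large integer, and let $k$ be the last index with $q_k\le j$. Then $k\sim(j/\zeta)^2$ and $G_k(j)\le\epsilon<G_{k+1}(j)$. We claim that $k$ is a kink.

The two facts give $G_{l+1}(j)=G_l(j)$ whenever $l\equiv j\pmod2$. Hence $k\not\equiv j\pmod 2$, and $G_{k-1}(j)=G_k(j)$. Define

$$p_0=\tfrac12P(S_{k-1}=j),\qquad p_1=\tfrac12P(S_k=j-1),\qquad p_2=\tfrac12P(S_k=j+1),$$

and put $d=(p_1-p_2)/2$ and $e=\epsilon-G_k(j)$. Since $G_{k+1}(j)=G_k(j)+d$, we have $0\le e<d$. Moreover, $p_1/p_0=k/(k-j+1)$ lies in $[1,2)$ for large $j$. It follows that $e<p_0\le p_1$ and $0<d-e\le(p_1+p_2)/2\le p_1$. All three quantiles can therefore be read off the affine pieces adjacent to $j$:

$$q_{k-1}=j-\frac e{p_0},\qquad q_k=j-\frac e{p_1},\qquad q_{k+1}=j+\frac{2(d-e)}{p_1+p_2}.$$

Consequently,

$$q_k-q_{k-1}=\frac e{p_1}\Big(\frac{p_1}{p_0}-1\Big)\le\frac e{p_1}<\frac d{p_1}\le q_{k+1}-q_k .$$

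Since $\beta(l)=1+q_l$ for large $l$, the claim follows.

As $k\sim(j/\zeta)^2$, there is a kink at $n/2+o(n)$. Theorem 3 now gives $Q_n(\beta)=2^{n-o(n)}$. □

The difficulty is not confined to the oracle model.

**Corollary 4.** *For rational $\epsilon$, there is a class of instances on which $CO$ is polynomially solvable for all linear costs and $CO^\beta$ is $\mathcal{NP}$-hard.*

*Proof.* Take an instance of the clique problem with target $k_0\ge2$. The values $\beta(k)$ are rational and computable in time polynomial in $k$. By the proof above, we can find a kink $k\ge k_0$ with $k=O(k_0)$. Add $k-k_0$ universal vertices, and then isolated vertices until $n>k$. Let $X$ consist of the $k$-cliques and all vertex sets of size $k-1$ or $k+1$.

For any $w$, the best sets of size $k\pm1$ are found by sorting. Only $\{i:w_i<0\}$ can be a cheaper $k$-clique, so $CO$ is polynomially solvable. With the costs used in the lower bound of Theorem 3, an optimal solution of $CO^\beta$ is a $k$-clique whenever one exists. □

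## 6. Conclusion

For a fixed budget function, the reduction to polynomially many deterministic problems extends from affine functions to the eventually concave ones, and no further. Beyond that class, $R(\gamma)$ is the approximation threshold for non-negative costs. The two probabilistic budgets fall on opposite sides of the boundary.

Some gaps remain. We have not found the order of $Q_n(\gamma)$ for $1\le\kappa\le3$, and a factor $O(\sqrt n)$ separates our bounds when $\kappa$ is close to $n/2$. For concave functions, Theorems 1 and 2 match only when $m'=\Omega(m+1)$. Theorem 4 does not decide the case $\rho=R(\gamma)$.

## Appendix A. Proof of Theorem 2

Let $M=\lceil m'/3\rceil$ and $J=\lfloor(n-24)/112\rfloor$. At least one call is always needed, so we may assume $MJ\ge2$. We construct $MJ$ hidden solutions, no two of which can be exposed by the same call. For this we use a midpoint argument in the spirit of Jeroslow (1975).

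**Parameters.** Take every third one of the $m'$ breakpoints, and replace it by the smallest even integer strictly above it. This gives even integers $k_1<\dots<k_M\le n/4+2$, with a breakpoint strictly between any two of them. By concavity, there is $\sigma>0$ such that

$$\gamma\Big(\frac{k_t+k_{t'}}2\Big)\ge\frac{\gamma(k_t)+\gamma(k_{t'})}2+\sigma\qquad\text{for }t\ne t'.\tag{A.1}$$

Both $\gamma(k)$ and $k-\gamma(k)$ are non-decreasing, so $1\le\gamma(k_t)\le k_t-7$. Write $\gamma(k_t)=H_t+\varphi_t$, with $H_t$ even and $1\le\varphi_t<3$. Then $0\le H_t\le k_t-8$. Finally, let $\eta=\min\{\sigma,1/J\}$ and $\theta_l=1+l\eta$ for $l=1,\dots,J$.

**Variables.** The variables come in pairs of twins with equal data.

| Family | Number of pairs | $\hat c_i$ | $\bar c_i$ of each twin |
|---|---|---|---|
| high | $k_M/2$ | $3$ | $0$ |
| filler | $k_M/2$ | $0$ | $0$ |
| middle $l$, for $1\le l\le J$ | 2 for each $l$ | $\theta_l$ | $0$ |
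| tag $t$, for $1\le t\le M$ | 1 for each $t$ | $0$ | $-(3H_t+\varphi_t)/2$ |
| correction $h$, for $0\le h<12J$ | 1 for each $h$ | $0$ | $-h\eta/8$ |

Since $2M\le k_M$, this uses at most $3k_M+28J\le n$ variables. Any remaining variables have zero data and are never selected.

**Hidden solutions.** For each $t$ and $l$, the vector $y^{t,l}$ selects:

- $H_t/2$ high pairs and $(k_t-8-H_t)/2$ filler pairs;
- both middle pairs $l$;
- tag pair $t$;
- correction pair $h=\lfloor4l\varphi_t\rfloor$.

Its cardinality is $k_t$. Let $Y$ be the set of these $MJ$ vectors.

For $y=y^{t,l}$, the function $\Psi_y$ has slope $\varphi_t-4<-1$ on $(0,\theta_l)$, and slope at least 1 beyond $\theta_l$. Hence

$$f(y)=\Psi_y(\theta_l)=\eta\,(l\varphi_t-h/4)\in[0,\eta/4),\qquad \Psi_y(\theta)\ge|\theta-\theta_l|\quad\text{for all }\theta\ge0.\tag{A.2}$$

**Visible solutions.** Take distinct vectors $y=y^{t,l}$ and $y'=y^{t',l'}$. Let $u$ select the first twin of every pair of $y$ and the second twin of every pair of $y'$. Define $u'$ with the roles of $y$ and $y'$ exchanged. Then $u+u'=y+y'$, and

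$$\Psi_u(\theta)=\Psi_{u'}(\theta)=\frac{\Psi_y(\theta)+\Psi_{y'}(\theta)}2+\theta\Big(\gamma\Big(\frac{k_t+k_{t'}}2\Big)-\frac{\gamma(k_t)+\gamma(k_{t'})}2\Big).$$

If $t=t'$, then $l\ne l'$, and (A.2) gives $\Psi_u(\theta)\ge|\theta_l-\theta_{l'}|/2\ge\eta/2$.

If $t\ne t'$, then (A.1) and (A.2) give $\Psi_u(\theta)\ge\sigma/2$ for $\theta\ge1/2$, and $\Psi_u(\theta)\ge1/2$ for $\theta<1/2$.

In both cases, $f(u)=f(u')\ge\eta/2$. Let $X_0$ be the set of all vectors $u$ and $u'$ obtained in this way. Every vector of $X_0$ then costs more than every vector of $Y$.

**Counting calls.** For any $w$ and any distinct $y,y'\in Y$,

$$w^Ty+w^Ty'=w^Tu+w^Tu'\ge2\min_{x\in X_0}w^Tx .$$

So $w$ exposes at most one vector of $Y$, and Lemma 3 gives $Q_n(\gamma)\ge MJ$.

Finally, every vector of $X_0\cup Y$ selects exactly two tag variables and two correction variables. Adding a large constant to the nominal costs of these two families shifts $f$ by the same amount on $X_0\cup Y$, and makes $\bar c\ge0$. □
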